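# Error Bounds and Optimal Sample Size of Data-Driven Iterative Adaptive Dynamic Programming for Unknown Lipschitz Systems

Claude

*Autonomous unpublished manuscript*

***Abstract*—Li, Liu, Wang, and Li bounded the error of a data-driven iterative adaptive dynamic programming algorithm for undiscounted deterministic problems in which the optimal cost after a step is at most λ times the utility of that step. Their proof needs a relative bound on the fitting error at every state-action pair. In this paper, that bound is required only at the samples. We assume that the dynamics and the square root of the utility are Lipschitz, that the data cover the state-action set outside a neighborhood of the origin, and that the critic stays between nearby sample values. First, we establish error bounds that reduce to the earlier ones for complete data. Then, a guarded version of the algorithm is shown to reach the neighborhood with bounded cost when the data are fine enough and the fitting errors are small enough. Finally, worst-case examples show that the limiting bounds become exact in a regime of large Lipschitz constants. They also show that, for a quadratic utility and exact fitting, the sample size is optimal up to a constant factor among all algorithms, including those that sample adaptively.**

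## I. Introduction

Adaptive dynamic programming (ADP) computes approximately optimal controls by repeatedly fitting a critic to Bellman targets. For undiscounted problems, Al-Tamimi et al. [1] proved convergence when every fit is exact. Lincoln and Rantzer [2] obtained convergence rates by comparing the optimal cost with the utility. Liu and Wei [3] and Liu et al. [4] allowed multiplicative approximation errors. Heydari [5] and Postoyan et al. [6] studied stability under approximation errors, and Granzotto et al. [7] analyzed stopping rules for the exact iteration. The error conditions in [3]–[6] are imposed throughout the domain of interest.

Li et al. [8] proposed a data-driven algorithm, related to fitted Q iteration [9], that learns the state-action value function from recorded transitions. They assume $V^*(f(x,u))\le\lambda U(x,u)$, and that each critic lies between $\underline\epsilon$ and $\bar\epsilon$ times its target. Their main result [8, Theorem 2] places the critics asymptotically between

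$$\frac{\underline\epsilon}{1+\lambda-\underline\epsilon\lambda}\,Q^*\quad\text{and}\quad\frac{\bar\epsilon}{1+\lambda-\bar\epsilon\lambda}\,Q^*,\qquad\text{provided }\bar\epsilon<1+\lambda^{-1}.\tag{1}$$

The error condition is written at the samples, but the proof uses it at pairs outside the data set as well. Thus (1) is a result for complete data.

Several works address incomplete information. Munos and Szepesvári [10] gave finite-sample bounds for discounted problems. Li et al. [11] bounded the loss of a data-driven value iteration in terms of the errors of its estimators and of its data-driven Bellman operator. Siegelmann and Mallada [12] counted the trajectories sufficient for practical stabilization. Harder and Peitz [13] derived Hölder exponents of discounted value functions. Closest to our analysis, Moldenhauer et al. [14] derived a horizon-independent modulus of continuity of the value function and used it to certify controllers designed on an inexact model. To our knowledge, these works do not determine what replaces (1) for finite data, or how many samples are necessary under the assumption of [8].

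In this paper, we answer both questions for $L$-Lipschitz systems with Lipschitz $\sqrt U$, data of relative resolution $\eta$, and critics that stay between nearby sample values. Such data predict a trajectory for a limited number $K$ of steps. Up to an explicit correction, the condition in (1) becomes

$$\bar\epsilon^{-1}+\bar\epsilon^{-2}+\dots+\bar\epsilon^{-K}>\lambda .\tag{2}$$

Complete data allow $K\to\infty$, and then all bounds of [8, Theorem 2] are recovered. For a quadratic utility, we also find the order of the smallest sample size that gives a prescribed relative accuracy. For $L>1$, we locate the resolution needed for control at $L^{-\lambda}$, up to a factor of order $\lambda$.

Section II states the problem and the assumptions. Section III describes the algorithm and proves the error bounds and the closed-loop guarantee. Section IV constructs the worst-case examples, and Section V concludes.

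## II. Problem Statement

Let $\Omega\subset\mathbb R^n$ and $A\subset\mathbb R^m$ be compact sets containing the origin. Put $Z=\Omega\times A$, $z=(x,u)$ and $d=n+m$. Norms are Euclidean, and $a_+=\max\{a,0\}$. The unknown system is

$$x_{k+1}=f(x_k,u_k),\qquad f:Z\to\Omega,\quad f(0,0)=0 .$$

The cost is $\sum_{k\ge0}U(x_k,u_k)$, with a known positive definite utility $U$. The optimal value functions satisfy

$$Q^*(z)=U(z)+V^*(f(z)),\qquad V^*(x)=\min_{u\in A}Q^*(x,u),\tag{3}$$

and $\mu^*(x)$ denotes a minimizer. As in [8], the extrema that we write are assumed to be attained.

*Assumption 1:* For some $\lambda>0$, we have $V^*(f(z))\le\lambda U(z)$ on $Z$.

This is the assumption of [8]. With $\gamma=1+\lambda$ and $\rho=\lambda/(1+\lambda)$, it gives

$$Q^*(z)\le\gamma U(z),\qquad V^*(f(z))\le\rho\,Q^*(z).\tag{4}$$

*Assumption 2:* The map $f$ is $L$-Lipschitz with $L>0$, and $\sigma=\sqrt U$ is 1-Lipschitz.

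Lipschitz dynamics are also assumed in [8]. A utility that is a sum of positive definite quadratic forms in $x$ and $u$ becomes $\|z\|^2$ after a linear change of coordinates, and then $\sigma$ is 1-Lipschitz.

Fix $r\ge0$ and let $Z_r=\{z\in Z:\sigma(z)>r\}$. The data are pairs $z_l\in Z_r$ with successors $x_l'=f(z_l)$. They have *resolution* $\eta\in[0,1/3]$ if

$$\mathcal N(z)=\{l:\|z-z_l\|\le\eta\,\sigma(z)\}$$

is nonempty for every $z\in Z_r$. Finitely many samples suffice when $\eta,r>0$. The case $\eta=r=0$ is that of complete data. For $l\in\mathcal N(z)$, Assumption 2 gives

$$(1-\eta)^2U(z)\le U(z_l)\le(1+\eta)^2U(z),\qquad\|x_l'-f(z)\|\le L\eta\,\sigma(z).\tag{5}$$

## III. Iterative ADP on a Finite Data Set

This section defines the iteration, proves its error bounds, and then turns to implementation and control.

### A. Derivation of the Iteration

For a critic $\hat Q_i$, let $\hat V_i(x)=\min_u\hat Q_i(x,u)$, with minimizer $\hat\mu_i(x)$. The target at sample $l$ is

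$$\mathcal T_i(l)=U(z_l)+\max_{y\in G_l}\hat V_{i-1}(y).\tag{6}$$

The *plain* iteration takes $G_l=\{x_l'\}$. This is the target of [8], and it uses neither $L$ nor $\lambda$. The *guarded* iteration takes

$$G_l=\{y\in\Omega:\|y-x_l'\|\le L\eta\,\sigma(z_l)/(1-\eta)\},$$

in the spirit of min-max batch learning [15]. By (5), the guarded set contains $f(z)$ whenever $l\in\mathcal N(z)$. In both cases, with $h=3L\eta$,

$$\|y-f(z)\|\le h\,\sigma(z)\qquad\text{for }l\in\mathcal N(z),\ y\in G_l.\tag{7}$$

The fitting error is restricted only at the samples. For constants $0<\underline\epsilon\le1\le\bar\epsilon$ and all $i\ge1$, we require

$$\underline\epsilon\,\mathcal T_i(l)\le\hat Q_i(z_l)\le\bar\epsilon\,\mathcal T_i(l).\tag{8}$$

Every critic, including $\hat Q_0$, is set to zero outside $Z_r$. For $z\in Z_r$ and $i\ge1$, we require

$$\min_{l\in\mathcal N(z)}\hat Q_i(z_l)\le\hat Q_i(z)\le\max_{l\in\mathcal N(z)}\hat Q_i(z_l).\tag{9}$$

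Condition (9) involves no unknown quantity. It holds for the nearest-sample rule and for averagers [16] supported on $\mathcal N(z)$. Any other approximator can be clipped to satisfy it.

We call $w_k=(y_k,u_k)\in Z$, $k\ge0$, a *perturbed trajectory* if $\|y_{k+1}-f(w_k)\|\le h\sigma(w_k)$. Its *shadow* is the exact trajectory $\zeta_k=(x_k,u_k)$ with the same inputs and $x_0=y_0$. For an integer $K\ge1$, define

$$e_k=h\sum_{j=0}^{k-1}(L+h)^j,\qquad\xi=\sum_{k=1}^K\big(2\rho^{k/2}e_k+e_k^2\big).\tag{10}$$

The number $K$ enters only the analysis. Part (a) of the next lemma is an estimate of the type in [14, Proposition 2], and part (b) is the relaxation argument of [2].

*Lemma 1:* Let Assumptions 1 and 2 hold. Consider a perturbed trajectory and its shadow, and put $q=Q^*(w_0)$.

(a) If $u_k=\mu^*(x_k)$ for $k\ge1$, then $\sum_{k=0}^KU(w_k)\le(1+\xi)q$.

(b) For every $j\ge0$, we have $\sum_{k=0}^jU(\zeta_k)\ge(1-\rho^{j+1})q$.

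(c) If $1\ge\omega_0\ge\dots\ge\omega_K\ge0$, then

$$\sum_{k=0}^K\omega_kU(w_k)\ge\Big(\frac1\gamma\sum_{k=0}^K\omega_k\rho^k-\xi\Big)q .$$

*Proof:* Let $\Delta_k=\|y_k-x_k\|$. Then $\Delta_0=0$, $\Delta_{k+1}\le L\Delta_k+h\sigma(w_k)$, and $|\sigma(w_k)-\sigma(\zeta_k)|\le\Delta_k$.

In case (a), (3) and (4) give $\sum_kU(\zeta_k)\le q$ and $U(\zeta_k)\le\rho^kq$. Hence $\Delta_{k+1}\le(L+h)\Delta_k+h\sqrt q$, so $\Delta_k\le e_k\sqrt q$. Therefore

$$U(w_k)\le U(\zeta_k)+(2\rho^{k/2}e_k+e_k^2)q,$$

and summation proves (a).

For arbitrary inputs, put $D_0=q$ and $D_{k+1}=(D_k-U(\zeta_k))_+$. By (3) and induction, $D_k\le Q^*(\zeta_k)\le\gamma U(\zeta_k)$. Thus $D_{k+1}\le\rho D_k$. The numbers $g_k=D_k-D_{k+1}$ therefore satisfy

$$0\le g_k\le\min\{U(\zeta_k),\rho^kq\},\qquad\sum_{k=0}^jg_k\ge(1-\rho^{j+1})q=\frac q\gamma\sum_{k=0}^j\rho^k .$$

This proves (b). Summation by parts also gives $\sum_{k\le K}\omega_kg_k\ge(q/\gamma)\sum_{k\le K}\omega_k\rho^k$.

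For (c), we may assume $\omega_jU(w_j)\le q$ for all $j\le K$, since otherwise the claim is immediate. Then $\omega_k\sigma(w_j)\le\sqrt{\omega_j}\,\sigma(w_j)\le\sqrt q$ for $j\le k$. Consequently,

$$\omega_k\Delta_k\le h\sum_{j<k}L^{k-1-j}\omega_k\sigma(w_j)\le e_k\sqrt q .$$

Since $U(w_k)\ge(\sqrt{g_k}-\Delta_k)_+^2\ge g_k-2\sqrt{g_k}\,\Delta_k$, we obtain $\omega_kU(w_k)\ge\omega_kg_k-2\rho^{k/2}e_kq$. Summation proves (c). ■

### B. Error Bounds

*Theorem 1:* Let Assumptions 1 and 2 hold, and let the data have resolution $\eta$. Consider the plain or the guarded iteration, with critics that satisfy (8) and (9) and vanish outside $Z_r$. Suppose $\alpha Q^*\le\hat Q_0\le\beta Q^*$ on $Z_r$, where $0\le\alpha\le1\le\beta<\infty$. Choose any $K\ge1$, and let $s$ be the positive root of

$$1+s+\dots+s^K=\gamma(1+\xi).\tag{11}$$

Then, on $Z$ and for every $i\ge1$,

$$(1-\eta)^2\underline c_i\,Q^*-\gamma r^2\le\hat Q_i\le(1+\eta)^2\,\bar c_i\,Q^*,\tag{12}$$

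where

$$\underline c_i=\frac1\gamma\sum_{k=0}^K\omega_k\rho^k-\xi,\qquad\omega_k=\begin{cases}\underline\epsilon^{\,k+1},&k<i,\\ \alpha\underline\epsilon^{\,i},&k\ge i,\end{cases}$$

$$\bar c_i=\frac1\gamma\sum_{k=0}^{i-1}\bar\epsilon^{\,k+1}s^k+\frac{\beta(1+\xi)}{1-\rho^{K+1}}(\bar\epsilon s)^i .$$

Moreover,

$$\lim_{i\to\infty}\underline c_i=\frac{\underline\epsilon\,[1-(\underline\epsilon\rho)^{K+1}]}{1+\lambda-\underline\epsilon\lambda}-\xi,\qquad\lim_{i\to\infty}\bar c_i=\frac{\bar\epsilon}{\gamma(1-\bar\epsilon s)},\tag{13}$$

where the second limit holds under the condition

$$\sum_{k=1}^K\bar\epsilon^{-k}>\lambda+\gamma\xi .\tag{14}$$

*Proof:* We begin with the lower bound. Set $w_0=z$. While $k<i$ and $w_k\in Z_r$, use (9) to choose $l\in\mathcal N(w_k)$ with $\hat Q_{i-k}(w_k)\ge\hat Q_{i-k}(z_l)$. Put $w_{k+1}=(x_l',\hat\mu_{i-k-1}(x_l'))$. Since $x_l'\in G_l$, (5) and (8) give

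$$\hat Q_{i-k}(w_k)\ge\underline\epsilon\big[(1-\eta)^2U(w_k)+\hat Q_{i-k-1}(w_{k+1})\big].$$

If this construction stops at index $p\le i$, then

$$\hat Q_i(z)\ge(1-\eta)^2\sum_{k<p}\omega_kU(w_k)+\underline\epsilon^{\,p}\hat Q_{i-p}(w_p).$$

Continue from $w_p$ along the exact optimal trajectory, so that $\sum_{k\ge p}U(w_k)\le Q^*(w_p)$. If $w_p\notin Z_r$, this tail is at most $\gamma r^2$. Otherwise $p=i$ and $\hat Q_0(w_p)\ge\alpha Q^*(w_p)$. In both cases,

$$\hat Q_i(z)\ge(1-\eta)^2\sum_{k=0}^K\omega_kU(w_k)-\gamma r^2 .$$

The sequence $w_k$ is a perturbed trajectory, so Lemma 1(c) gives the lower bound.

Next, we prove the upper bound. Put $R_i=\hat Q_i/(1+\eta)^2$. For every $i\ge1$ and $w\in Z$, there is a state $y$ with $\|y-f(w)\|\le h\sigma(w)$ such that

$$R_i(w)\le\bar\epsilon\,[U(w)+R_{i-1}(y,u)]\qquad\text{for all }u\in A.\tag{15}$$

For $w\in Z_r$, this follows from (5)–(9). For other $w$, take $y=f(w)$ and note that the critics are nonnegative.

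Define $\bar c_0$ by the formula in the theorem, and put $\vartheta_k=\gamma^{-1}\sum_{j=0}^{K-k}s^j$ for $0\le k\le K$. Then

$$\vartheta_0=1+\xi,\quad\vartheta_K=\gamma^{-1},\quad\vartheta_k=\gamma^{-1}+s\vartheta_{k+1},\quad\bar c_{i+1}=\bar\epsilon(\gamma^{-1}+s\bar c_i).$$

We have $\bar c_0\ge\vartheta_0$, and $\bar c_i\ge\vartheta_0$ implies $\bar c_{i+1}\ge\gamma^{-1}+s\vartheta_1=\vartheta_0$. Hence $0<\vartheta_k\le\bar c_i$ for all $k$ and $i$.

We show $R_i\le\bar c_iQ^*$ by strong induction. It holds for $i=0$. Suppose it holds below $i$ but $R_i(z)>\bar c_iQ^*(z)$ for some $z$. Starting from $w_0=z$, apply the inputs of the exact optimal trajectory from $z$. For $k<i$, choose $y_{k+1}$ by applying (15) to $R_{i-k}(w_k)$. For $k\ge i$, put $y_{k+1}=f(w_k)$. Lemma 1(a) gives

$$\sum_{k=0}^KU(w_k)\le(1+\xi)Q^*(z).\tag{16}$$

Let $p=\min\{i,K\}$, $q_0=Q^*(z)$, and $q_k=R_{i-k}(w_k)/\bar c_{i-k}$ for $1\le k\le p$. The induction hypothesis and (4) give $q_k\le\gamma U(w_k)$ for $0\le k\le p$. For $k<p$, (15) and the recursion for $\bar c_i$ give

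$$U(w_k)-q_k/\gamma\ge\bar c_{i-k-1}(sq_k-q_{k+1}),$$

with strict inequality at $k=0$. The left side is nonnegative, so $\bar c_{i-k-1}$ may be replaced by the positive number $\vartheta_{k+1}\le\bar c_{i-k-1}$. Thus $U(w_k)\ge\vartheta_kq_k-\vartheta_{k+1}q_{k+1}$, still strictly at $k=0$. Summing, we get

$$\sum_{k<p}U(w_k)+\vartheta_pq_p>(1+\xi)Q^*(z).\tag{17}$$

This contradicts (16) once we show $\vartheta_pq_p\le\sum_{k=p}^KU(w_k)$. For $p=K$, that is the inequality $q_K\le\gamma U(w_K)$.

Now let $p=i<K$, so that $q_p\le\beta Q^*(w_p)/\bar c_0$. By (11), $s>\rho$. The ratio $\sum_{j\le K-p}t^j/\sum_{j\le K}t^j$ decreases in $t>0$, and hence

$$\frac{\vartheta_p\beta}{\bar c_0}=(1-\rho^{K+1})\frac{\sum_{j\le K-p}s^j}{\sum_{j\le K}s^j}\le1-\rho^{K-p+1}.$$

Lemma 1(b), applied to the exact trajectory $w_p,\dots,w_K$, gives the required inequality. This proves (12).

Finally, (14) is equivalent to $\bar\epsilon s<1$ by (11). The limits (13) follow by summing geometric series. ■

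*Remark 1:* For $\eta=r=0$, Assumption 2 is not needed and $\xi=0$ for every $K$. As $K\to\infty$, we have $s\to\rho$. The coefficients in (12) then become the iterates of $c\mapsto\underline\epsilon(1-\rho+\rho c)$ from $\alpha$ and of $c\mapsto\bar\epsilon(1-\rho+\rho c)$ from $\beta$. These are exactly the coefficients of [8, Theorem 2], and their limits are those in (1).

To optimize over $K$, define

$$\psi(\eta)=\begin{cases}\eta,&L\sqrt\rho<1,\\ \eta\ln(1/\eta),&L\sqrt\rho=1,\\ \eta^\theta,&L\sqrt\rho>1,\end{cases}\qquad\theta=\frac{\ln(1/\rho)}{\ln(L/\sqrt\rho)}\ \text{ for }L\sqrt\rho\ge1.$$

These regimes parallel the discounted ones in [13] and are implicit in the modulus of [14].

*Corollary 1:* Under the hypotheses of Theorem 1, let $\bar\epsilon<1+\lambda^{-1}$. There are $C,\eta_0>0$, depending only on $\lambda,L,\bar\epsilon$, such that for $0<\eta\le\eta_0$ and all sufficiently large $i$, on $Z$,

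$$\Big[\frac{\underline\epsilon}{1+\lambda-\underline\epsilon\lambda}-C\psi(\eta)\Big]Q^*-\gamma r^2\le\hat Q_i\le\Big[\frac{\bar\epsilon}{1+\lambda-\bar\epsilon\lambda}+C\psi(\eta)\Big]Q^* .$$

*Proof:* The polynomial in (11) has derivative at least one on $[0,\infty)$ and equals $\gamma(1-\rho^{K+1})$ at $\rho$. Hence $0<s-\rho\le\gamma(\xi+\rho^{K+1})$. Since $\eta\le\psi(\eta)$, it suffices to find $K$ with $\xi+\rho^K=O(\psi(\eta))$. Both choices below have $K=O(\ln(1/\eta))$, so $(1+3\eta)^K$ is bounded.

If $L\sqrt\rho\ge1$, take $K=\lceil\ln(1/\eta)/\ln(L/\sqrt\rho)\rceil$. Then $e_k=O(\eta L^k)$, $\eta L^K=O(\rho^{K/2})$ and $\rho^K\le\eta^\theta$. Therefore

$$\xi=O\Big(\eta\sum_{k\le K}(L\sqrt\rho)^k+\rho^K\Big)=O(\psi(\eta)).$$

If $L\sqrt\rho<1$, choose $L_1$ with $\max\{L,1\}<L_1<\rho^{-1/2}$, and take $K=\lceil\ln(1/\eta)/\ln(1/\rho)\rceil$. Then $e_k=O(\eta L_1^k)$, $\rho^K\le\eta$, and $\xi=O(\eta+\eta^2\rho^{-K})=O(\eta)$. ■

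### C. Implementation and Closed-Loop Performance

Algorithm 1 accepts any critic network. Its fitting errors can be checked directly, because (8) concerns finitely many known numbers.

**Algorithm 1** Iterative ADP on a Finite Data Set

*Step 1.* Take data of resolution $\eta$ on $Z_r$. Set $\hat Q_0=0$ and $i=1$.

*Step 2.* Compute the targets (6), and fit the network to them so that (8) holds.

*Step 3.* Define $\hat Q_i$ on $Z_r$ by clipping the network output to the interval in (9). Set $\hat Q_i=0$ elsewhere.

*Step 4.* Stop when $i$ equals a prescribed number $I$. Otherwise, increase $i$ by one and return to Step 2.

If $\underline\epsilon<1$, dividing the fitted values by $\underline\epsilon$ changes the error constants to $1$ and $\bar\epsilon/\underline\epsilon$. We use this normalization for control and apply the policies in reverse order, as in finite-horizon dynamic programming and [17].

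*Theorem 2:* Under the hypotheses of Theorem 1, use the guarded iteration with $\underline\epsilon=1$ and $r>0$. Apply $u_k=\hat\mu_{I-k}(x_k)$ to the true system for $0\le k<I$. Let $T$ be the first such $k$ with $U(x_k,u_k)\le r^2$, and let $T=I$ if there is none. Then

$$\sum_{k<T}U(x_k,u_k)\le B_IV^*(x_0),\qquad B_I=\Big(\frac{1+\eta}{1-\eta}\Big)^2\bar c_I .\tag{18}$$

If (14) holds, then $T<I$ for all $x_0\in\Omega$ once $I$ is large enough.

For $L>1$, there is $c>0$, depending only on $L$, with the following property. If $\bar\epsilon=1$ and $\eta\le cL^{-\lambda}/(1+\lambda)$, then (14) holds with $K=\lceil\lambda\rceil+1$, and $\lim_IB_I\le4(\lambda+6)$.

*Proof:* For $k<T$, the state $x_{k+1}$ belongs to $G_l$ for every $l\in\mathcal N(x_k,u_k)$. Hence (5), (8) and (9) give

$$\hat V_{I-k}(x_k)\ge(1-\eta)^2U(x_k,u_k)+\hat V_{I-k-1}(x_{k+1}).$$

Summing and using (12) proves (18). Under (14), the right side of (18) is bounded uniformly in $I$ and $x_0$. Each term on the left exceeds $r^2$, so $T$ is uniformly bounded.

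For the last claim, $K\le\lambda+2$ gives $\eta K\le2c$. For $c\le1$, it follows that $\sum_{k\le K}e_k\le C\eta L^\lambda\le Cc/\gamma$, with $C$ depending only on $L$. For small $c$, we get $\gamma\xi\le1/2$, which implies (14). Also,

$$\tfrac12\le K+1-\gamma(1+\xi)=\sum_{k=0}^K(1-s^k)\le\tfrac12(1-s)K(K+1).$$

Thus $\lim_I\bar c_I\le K(K+1)/\gamma\le\lambda+6$. The other factor in $B_I$ is at most 4. ■

*Remark 2:* With controllability constant $1+\lambda$, the undiscounted certificate of [14, Theorem 1] needs a truncation horizon of order at least $\lambda\ln\lambda$. For $L>1$, the mismatch it allows is therefore exponentially small in $\lambda\ln\lambda$. The exponent in Theorem 2 is linear in $\lambda$. The conclusions differ, however: [14] proves exponential stability of the nominal optimal controller, whereas Theorem 2 shows that a guarded controller reaches a neighborhood of the origin.

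## IV. Worst-Case Examples

Three examples test the sample size, the constants, and the resolution needed for control. In all of them, $U(z)=\|z\|^2$. Let $\mathcal F$ be the class of systems on $Z=[-1,1]^d$ that satisfy Assumptions 1 and 2 for given $\lambda$ and $L$. Let $\mathbf e$ be the first unit vector of $\mathbb R^n$, and let $x^{(1)}$ be the first coordinate of $x$.

We will use one observation twice. If $\|f(x,u)\|\le\sqrt\rho\,\|x\|$ on $Z$, then zero inputs give $V^*(y)\le\gamma\|y\|^2$, and Assumption 1 holds.

*Example 1: (Sample Size)* Consider algorithms that may be randomized and may choose each sample after seeing the earlier ones. Let $N^*(\delta,r)$ be the least number of samples with which some algorithm, for every $f\in\mathcal F$ and with probability at least $2/3$, returns $\hat Q$ satisfying

$$|\hat Q-Q^*|\le\delta Q^*+\gamma r^2\quad\text{on }Z.\tag{19}$$

*Theorem 3:* There is $\delta_0>0$ such that, for $0<r\le\delta\le\delta_0$,

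$$N^*(\delta,r)=\Theta\big(\chi(\delta)^{n+m}\ln(1/r)\big),\qquad\chi(\delta)=\begin{cases}\delta^{-1},&L\sqrt\rho<1,\\ \delta^{-1}\ln(1/\delta),&L\sqrt\rho=1,\\ \delta^{-1/\theta},&L\sqrt\rho>1.\end{cases}$$

The implied constants and $\delta_0$ depend only on $\lambda,L,n,m$. The plain iteration with exact fitting and the nearest-sample rule attains this order on sample points fixed in advance.

*Proof:* For fixed $a>0$, the ratio $\psi(a/\chi(\delta))/\delta$ tends to $a$ or to $a^\theta$ as $\delta\to0$.

For the upper bound, take a maximal $\eta2^jr$-separated subset of each shell $\{z\in Z:2^jr<\|z\|\le2^{j+1}r\}$, $j\ge0$. By comparison of volumes, each subset has at most $(1+4/\eta)^d$ points. Their union has resolution $\eta$ and size $O(\eta^{-d}\ln(1/r))$. Corollary 1 gives (19) for $\eta=a/\chi(\delta)$ with $a$ small.

For the lower bound, we hide a small perturbation from the samples, a standard device in complexity bounds for dynamic programming [18]. Let $\tau=\min\{\sqrt\rho,L\}$ and $t_k=\tau^k$. Fix $j\ge2$ with $2\tau^j\le L$. Define

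$$F(t)=\sup_{k\ge0}\,(t_{k+1}-L|t-t_k|)_+,\qquad0\le t\le1 .$$

On $H_k=[-t_k,-(t_k+t_{k+1})/2]$, put $F=t_{k+j}$, and interpolate linearly between consecutive intervals. The interpolating slopes have magnitude $2\tau^j$. Thus $F$ is $L$-Lipschitz, $0\le F(t)\le\tau|t|$, and $F(t_k)=t_{k+1}$.

Let $f_0(x,u)=F(x^{(1)})\mathbf e$. Take $\nu>0$ with $L\nu\le\tau^j$. For an open ball $B\subset H_k\times[-t_k,t_k]^{d-1}$ with center $z^\circ$ and radius $\nu t_k$, let

$$f_B(z)=f_0(z)-L(\nu t_k-\|z-z^\circ\|)_+\,\mathbf e .$$

Since $f_0$ is constant on $B$, the map $f_B$ is $L$-Lipschitz. Both maps belong to $\mathcal F$ by the observation above.

After one step from $z^\circ$, both systems move on the nonnegative first axis according to $F$, and zero inputs are optimal. Their positions are $t_{k+j+p}$ and $t_{k+j+p}-\Delta_p$ for $p\ge0$, where $\Delta_0=L\nu t_k$.

For any index $b$ and $0\le\Delta\le t_b$,

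$$F(t_b-\Delta)\le\max\{t_{b+1}-L\Delta,\ t_{b+2}\}.$$

Indeed, terms of index greater than $b$ are at most $t_{b+2}$. Terms of smaller index are dominated by term $b$, because $L\ge\tau$. Induction now gives $\Delta_p\ge\min\{L^p\Delta_0,(1-\tau)t_{k+j+p}\}$. The two values of $Q^*(z^\circ)$ therefore differ by at least

$$\sum_{p\ge0}t_{k+j+p}\Delta_p\ge c_1t_k^2\sum_{p\ge0}\tau^p\min\{\nu L^p,\tau^p\}\ge c_2t_k^2\,\psi(\nu)\tag{20}$$

for small $\nu$, with $c_1,c_2>0$ depending only on $\lambda$ and $L$. The last inequality is checked in three cases.

- If $L\sqrt\rho<1$, keep the term $p=0$.
- If $L\sqrt\rho=1$, each term with $\nu L^{2p}\le1$ contributes $\nu$.
- If $L\sqrt\rho>1$, the term $p=\lceil\ln(1/\nu)/\ln(L/\tau)\rceil$ is at least $\rho\nu^\theta$.

Restrict attention to indices $k$ with $t_k^2\ge r$. Then $r^2\le\delta t_k^2$, so for either system the tolerance in (19) at $z^\circ$ is at most $\gamma(d+1)\delta t_k^2$. Take $\nu=a/\chi(\delta)$, with $a$ large and then $\delta_0$ small. By (20), no output satisfies (19) for both $f_0$ and $f_B$.

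There are at least $\ln(1/r)/(2\ln(1/\tau))$ such indices. Together they provide $M\ge c_3\nu^{-d}\ln(1/r)$ disjoint balls, with $c_3>0$ independent of $\delta$ and $r$.

Suppose an algorithm takes at most $M/6$ samples. Under $f_0$, some ball $B$ is sampled with probability at most $1/6$. With the same random choices, the runs on $f_0$ and $f_B$ agree unless $B$ is sampled. The two success probabilities thus sum to at most $7/6<4/3$. Hence $N^*(\delta,r)>M/6$. ■

*Example 2: (Exact Constants)* Fix $\lambda,K,\underline\epsilon,\bar\epsilon$, put $\eta=L^{-K-1/2}$, and let $L\to\infty$. Then $\xi\to0$ by (10), and $s$ tends to the positive root $s_K$ of $s+\dots+s^K=\lambda$. In this limit, the asymptotic coefficients of Theorem 1 become

$$\underline c=\frac1\gamma\sum_{k=0}^K\underline\epsilon^{\,k+1}\rho^k,\qquad\bar c=\frac1\gamma\sum_{k=0}^\infty\bar\epsilon^{\,k+1}s_K^k .$$

The number $\bar c$ is finite exactly when (2) holds.

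*Theorem 4:* Let $c'<\bar c$ and $c''>\underline c$. For all sufficiently large $L$, there are instances of Theorem 1 with $n=2$, $m=1$, finite data of resolution $\eta=L^{-K-1/2}$, and a point $z$, in which the following hold for all large $i$.

(a) In one instance, the guarded iteration has $\hat Q_i(z)>c'Q^*(z)$.

(b) In another, the plain iteration has $\hat Q_i(z)<c''Q^*(z)-\gamma r^2$.

*Proof:* Fix $\tau>0$, an integer $J>K$, and distinct unit vectors $v_0,\dots,v_J\in\mathbb R^2$. Let $p_k=\tau^kv_k$, and let $S_k$ be the segment from $0$ to $p_k$. Let $\Omega$ be a disc about the origin with all $p_k$ in its interior. Take $A=[-1,1]$ and $0<r<\min_{k\le J}\tau^k$. For $\kappa\in\{0,\eta/2\}$, define

$$\phi_\kappa(x,u)=\sum_{k<J}\big(\tau^{k+1}-L\max\{\|x-p_k\|,\kappa\tau^k\}\big)_+v_{k+1}.$$

Term $k$ is supported in the disc $O_k$ of radius $\tau^{k+1}/L$ about $p_k$. For large $L$, these discs are disjoint, and $O_k$ is farther than $\eta$ from every $S_j$ with $j\ne k$. In particular, both maps are $L$-Lipschitz.

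Forbid samples with $\|x-p_k\|<\eta\tau^k/2$ for some $k$. For large $L$, every $z$ in the closure of $Z_r$ is at distance less than $\eta\sigma(z)$ from a permitted point of $Z_r$. By compactness, a finite permitted data set has resolution $\eta$. The two maps agree on it. We use $\hat Q_0=0$ and the nearest-sample rule.

For (a), let $\tau^2<s_K$ and let the system be $\phi_{\eta/2}$. The $j$th successor of $x\in O_k$ is zero if $k+j>J$. Otherwise, by induction, it lies on $S_{k+j}$ at distance at least $\min\{\tau^{k+j},L^j\eta\tau^k/2\}$ from $p_{k+j}$. Since $L^{K+1}\eta=\sqrt L$, successor $K+1$ is zero for large $L$. Hence

$$V^*(\phi_{\eta/2}(x,u))\le\tau^{2k}\sum_{j=1}^K\tau^{2j}.$$

The sum is less than $\lambda$, and $\|x\|\ge\tau^k(1-\tau/L)$. Outside the discs the successor is zero. Thus Assumption 1 holds for large $L$.

Set each sample value to $\bar\epsilon$ times its target. The data also come from $\phi_0$, so $G_l$ contains $\phi_0(p_k,u)=p_{k+1}$ for $k<J$ and $l\in\mathcal N(p_k,u)$. Consequently,

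$$\hat V_i(p_k)\ge\bar\epsilon\big[(1-\eta)^2\tau^{2k}+\hat V_{i-1}(p_{k+1})\big].$$

For $i\ge J$, this gives $\hat Q_i(p_0,0)\ge(1-\eta)^2\sum_{k<J}\bar\epsilon^{\,k+1}\tau^{2k}$, whereas $Q^*(p_0,0)\le\gamma$. Choosing $J$ large, $\tau^2$ close to $s_K$, and then $L$ large proves (a).

For (b), let $\tau=\sqrt\rho$ and let the system be $\phi_0$. Since $\|\phi_0(x,u)\|\le\tau\|x\|$, Assumption 1 holds. Also, $Q^*(p_0,0)=\sum_{k\le J}\rho^k$.

Set each sample value to $\underline\epsilon$ times its target. Put $y_0=p_0$. While $(y_k,0)\in Z_r$, let $y_{k+1}$ be the successor of the sample assigned to $(y_k,0)$. Then $y_k\in S_k$ and

$$\hat Q_i(y_k,0)\le\underline\epsilon\big[(1+\eta)^2\rho^k+\hat Q_{i-1}(y_{k+1},0)\big].$$

The distances $\Delta_k=\|y_k-p_k\|$ satisfy $\Delta_1\ge\min\{\tau,L\eta/2\}$ and $\Delta_{k+1}\ge\min\{\tau^{k+1},L(\Delta_k-\eta)\}$. While the chain continues, $\Delta_k<\tau^k$. For $L\ge4$, induction therefore gives $\Delta_k\ge\min\{\tau^k,(L/2)^k\eta\}$ for $k\ge1$. For large $L$, the chain leaves $Z_r$ by step $K+1$, and so

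$$\hat Q_i(p_0,0)\le(1+\eta)^2\sum_{k=0}^K\underline\epsilon^{\,k+1}\rho^k .$$

Choosing $J$ large, $r$ small, and then $L$ large proves (b). ■

*Remark 3:* Take $\lambda=1$ and $K=2$. Complete data tolerate every $\bar\epsilon<2$. In the limit above, the exact threshold for a uniform relative bound on the guarded iteration is $(1+\sqrt5)/2$.

*Example 3: (Resolution Needed for Control)* The factor $L^{-\lambda}$ in Theorem 2 is forced by the data.

*Theorem 5:* Let $L>1$, $0<r\le1/2$, and $\eta=2L^{2-\lambda}\le1/3$. There is a finite data set of resolution $\eta$ with the following property. For every deterministic controller, possibly with memory, and every positive integer

$$T<\big[(1-L^{-1})L^{\lambda-2}\big]^m,$$

some $f\in\mathcal F$ agrees with the data and keeps the closed loop at its initial state $\mathbf e$ for $T$ steps. The cost is then at least $T$, although $V^*(\mathbf e)\le1+\lambda$.

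*Proof:* Put $P=\lfloor\lambda\rfloor-1$ and $\nu=L^{-P}$. Then $P\ge1$ and $\nu\le\eta/2\le1/6$. For $\|v\|\le1-L^{-1}$, define the $L$-Lipschitz map

$$f_v(x,u)=\big(1-L\max\{1-x^{(1)},\ \nu-\|u-v\|\}\big)_+\mathbf e .$$

If $f_v(x,u)\ne0$, then $x^{(1)}>1-L^{-1}$ and $\|f_v(x,u)\|\le x^{(1)}$. From this successor, apply the inputs $v,0,0,\dots$. The first coordinate never increases, and after $p\ge1$ steps it is at most $(1-L^p\nu)_+$. The origin is reached within $P$ steps, so

$$V^*(f_v(x,u))\le P(x^{(1)})^2+\|v\|^2\le(P+1)\|x\|^2\le\lambda U(x,u).$$

Thus $f_v\in\mathcal F$.

All these maps agree where $x^{(1)}\le1-\nu$. Any other point $z$ is within $\nu<\eta\sigma(z)$ of a point of $Z_r$ in that region. By compactness, the region contains a finite data set of resolution $\eta$.

Let $u_0,\dots,u_{T-1}$ be the inputs that the controller produces while it observes the constant state $\mathbf e$. Since $T\nu^m<(1-L^{-1})^m$, comparison of volumes gives an admissible $v$ at distance at least $\nu$ from all of them. For this $v$, we have $f_v(\mathbf e,u_k)=\mathbf e$ for every $k<T$. ■

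## V. Conclusions

Under Lipschitz, coverage and clipping conditions, the error bounds of [8] were extended to the case in which fitting errors are controlled only at the samples. Finite data replace the condition $\bar\epsilon<1+\lambda^{-1}$ by the finite-sum condition (14). For a quadratic utility and exact fitting, the resulting sample size has the optimal order among all algorithms.

The constants were proved exact only in the limit of Example 2, the upper one for the guarded iteration and the lower one for the plain iteration. A factor of order $\lambda$ remains between the resolutions in Theorems 2 and 5.
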